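# Takeover by Rare Cooperators in a Weak Spatial 5-Person Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the true 5-person prisoner's dilemma of Schweitzer, Behera and Mühlenbein on a square torus of $N$ agents, each of which initially cooperates with a small probability $p$. For all prisoner's dilemma payoffs, cooperation dies out with high probability if $p\ll N^{-1/4}$. We show that this exponent is sharp. For payoffs in an explicit, narrow open region and $N^{-1/4}\ll p\ll N^{-1/5}$, the automaton reaches, with high probability, a state of period at most two in which the frequency of defectors is
$$\Big(\tfrac{\sqrt{2\pi}}{16}\,(22\sqrt2-23)+o(1)\Big)p^2\approx1.271\,p^2 .$$
In this range the cooperators take almost the whole lattice, and the rarer they start, the fewer defectors remain. For a wider region of weak dilemmas, which includes the spatial public goods game with synergy factor between $25/6$ and $5$, a takeover has probability bounded away from zero when $p$ is of order $N^{-1/4}$.

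## 1 Introduction

In a well-mixed population that plays the one-shot Prisoner's Dilemma (PD), defection always prevails. Nowak and May [1] found that cooperators can persist on a lattice where agents imitate their most successful neighbor. Schweitzer, Behera and Mühlenbein [2] derived a phase diagram for the four-neighbor version of this cellular automaton (CA). They also proposed a *true 5-person game*, in which each agent plays in all five neighborhoods that contain it. The same overlapping groups are now standard in the spatial public goods game [3].

The 5-person game is studied in [2] by simulation on a $40\times40$ lattice. Starting from frequency $0.5$, the cooperators nearly vanish and then recover to $0.95$. Starting from $0.75$ or $0.9$, they end up *less* frequent. The analysis was left open. This paper asks how far the effect can go: how rare may the cooperators be at the start, and how complete can their recovery be?

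Similar effects have been reported from simulations of 2-person games [4], and small growing clusters are a common criterion for invasion [5]. Long-run theorems for imitation are known on cycles and complete graphs [6, 7]. Duffy and Janssen [8] studied the final frequency on a torus for an asynchronous 2-person game. The work closest in method is that of Gravner and Griffeath [9], who obtained Poisson–Voronoi tessellations from rare nuclei in threshold automata, and of Gravner [10], who applied nucleation analysis to a simple spatial PD. We borrow that picture. Our CA is not monotone, and defectors left between two domains can invade again, so the encounters of domains must be resolved exactly. We know of no earlier proof that a vanishing random frequency of cooperators grows to a frequency near one in a deterministic PD on the square lattice.

Sect. 2 defines the model and states the results. Sect. 3 solves the local dynamics. Sect. 4 derives the final pattern and its global frequency.

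## 2 Model and results

### 2.1 The cellular automaton

The agents occupy an $L\times L$ torus with $N=L^2$ cells. Distances are measured in the $\ell^1$ norm. Let $B(z)$ consist of the cell $z$ and its four nearest neighbors. In every generation $G$, all agents simultaneously adopt the action of the best paid agent in their set $B(z)$. Ties between a cooperator and a defector may be broken arbitrarily.

At $G=0$ the agents cooperate independently with probability $p$. We write $f(G)$ for the global frequency of cooperators.

### 2.2 Payoffs and parameter regions

Every pair of agents in every group $B(z)$ plays one PD with payoffs $T>R>P\ge S$. An agent thus plays 20 games [2, Sect. 5]. It meets the agent at displacement $a$ exactly $w(a)$ times, where

- $w=2$ on the eight surrounding cells,
- $w=1$ on $(\pm2,0)$ and $(0,\pm2)$,
- $w=0$ elsewhere.

Let $k(z)$ count the games of $z$ against cooperators, and let $m(z)=20-k(z)$ count those against defectors. The total payoffs of a cooperator and a defector are
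$$a_1(k)=kR+(20-k)S,\qquad a_0(k)=kT+(20-k)P .$$
The next state of a cell depends only on the cells within distance 3.

We use two parameter regions. The *weak dilemmas*, region **W**, satisfy
$$6R+14S>5T+15P,\qquad 20R>19T+P. \tag{1}$$
Region **W\*** is the part of **W** in which also
$$5R+15S<4T+16P. \tag{2}$$

For $R=3$, $S=0$, both lie in region A of [2]. Region **W\*** is then the thin triangle $T>3$, $T+3P<3.6$, $T+4P>3.75$, which contains $\{R;S;T;P\}=\{3;0;3.03;0.185\}$. Region **W** also contains the Nowak–May payoffs $\{1;0;b;0\}$ with $1<b<20/19$. It contains the public goods game with synergy factor $25/6<r<5$, in which cooperators earn $rk/5+r-5$ and defectors earn $rk/5$.

**Lemma 1.**

(a) For all payoffs, a cooperator $y$ can match or beat a defector $z$ within distance 2 only if $k(y)\ge k(z)+1$. In **W\***, if $k(y)\le5$, it needs $k(y)\ge k(z)+2$.

(b) In **W**, if all cooperators have $m\le14$, the update rule is
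$$z\text{ cooperates next}\iff \min_{\text{cooperators in }B(z)}m\;<\min_{\text{defectors in }B(z)}m, \tag{3}$$
where an empty minimum is $\infty$.

*Proof.* Both payoffs increase with $k$, and $a_0(k)>a_1(k)$ for $k\ge1$. By (1), the affine function $a_1(k+1)-a_0(k)$ is positive for $5\le k\le19$. If (2) holds as well, it is negative for $k\le4$. ∎

### 2.3 Main results

**Theorem 1 (extinction).** For any payoffs $T>R>P\ge S$, the probability that a cooperator is left at $G=2$ is $O(Np^4)$.

**Theorem 2 (takeover).** Let the payoffs lie in **W\***, and let $Np^4\to\infty$ and $Np^5\to0$. With probability tending to one, the CA has period at most two from a generation $G_0=O\big(p^{-2}\sqrt{\log(Np^4)}\big)$ on, and for all $G\ge G_0$
$$1-f(G)=(\kappa+o(1))\,p^2,\qquad \kappa=\frac{\sqrt{2\pi}}{16}\,(22\sqrt2-23).$$

**Theorem 3 (all weak dilemmas).** Let the payoffs lie in **W**, and let $Np^4$ tend to a positive constant. With probability bounded away from zero, $f(G)\ge1-N^{-1/3}$ for all large $G$.

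**Corollary 4 (infinite lattice).** Let the payoffs lie in **W\***, and fix $0<\varepsilon<1/2$. On $\mathbb Z^2$, as $p\to0$, a given cell cooperates in generation $G$ with probability $1-\exp(-2p^4G^2)+o(1)$, uniformly for $G\le p^{-5/2+\varepsilon}$.

## 3 Local dynamics of cooperating and defecting agents

### 3.1 Critical cluster size

Let $A$ be a set of cooperators in a sea of defectors, and let $A^+$ be its successor. A *block* is a $2\times2$ square.

**Lemma 2.**

(a) For all payoffs, a set with $|A|\le3$ dies within two generations.

(b) In **W\***, a set with $|A|=4$ dies within three generations unless it is a block.

*Proof.* Each $x\in A^+$ has a *witness* $y\in A\cap B(x)$ such that $k(y)-k(z)\ge g$ for all defectors $z\in B(x)$. In (a) we take $g=1$. In (b), Lemma 1 gives $g=2$ unless $k(y)=6$. In that case $g=1$, and the other three cooperators are among the eight cells around $y$.

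Put $y=(0,0)$ and $A'=A\setminus\{y\}$. Comparison with a defector at $(0,1)$ reads
$$\sum_{a\in A'}\Delta(a)\ge2+g,\qquad \Delta(a)=w(a)-w(a-(0,1)). \tag{4}$$
Here $\Delta=2$ at $(\pm1,-1)$, $\Delta=1$ at $(0,-1)$, $(0,-2)$, $(\pm2,0)$, and $\Delta\le0$ elsewhere. Comparisons with defectors at both $(1,1)$ and $(-1,1)$ add up to
$$\sum_{a\in A'}\Gamma(a)\ge4+2g,\qquad \Gamma(a)=2w(a)-w(a-(1,1))-w(a-(-1,1)). \tag{5}$$
Here $\Gamma(\pm1,-1)=3$, $\Gamma(0,-1)=4$, $\Gamma(0,-2)=2$ and $\Gamma(\pm2,0)=0$. Up to symmetry there are three cases.

*Case 1: $x=y$.* Suppose two opposite neighbors of $y$ defect, and add the two versions of (4). Each cell contributes at most 2 to the sum. So $g=1$ and $A'$ consists of three diagonal neighbors of $y$. But then one of the two inequalities fails.

Hence $y$ has a cooperating neighbor on each axis, say $(1,0)$ and $(0,-1)$. Now (4) for the remaining directions forces $(1,-1)\in A$. Thus $A$ is a block.

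*Case 2: $x=(0,1)\in A$.* If both cells $(\pm1,1)$ cooperate, the defector $(0,2)$ has $k=7>k(y)$. So we may assume that $(1,1)$ defects. It has $k\ge4$, which forces $|A|=4$, $k(y)=6$ and $k(1,1)\le5$.

If $(-1,1)$ also defects, the last two cooperators are among $(-1,-1),(0,-1),(1,-1)$. Otherwise the last one is $(-1,0)$, $(-1,-1)$ or $(0,-1)$. So $A$ is a block or one of shapes 4–6 below.

*Case 3: $x=(0,1)\notin A$.* One possibility is that both cells $(\pm1,-1)$ cooperate. We call such a triple a *fork*, and it determines $x$. Otherwise, by (4), we may assume that $(-1,-1)\in A$ and $(1,-1)\notin A$.

- In (a), (4) and (5) force $(0,-1)\in A$, so $y$ is an end of an L-tromino.
- In (b) with $g=2$, they force $(0,-1),(0,-2)\in A$. This is shape 1.
- In (b) with $g=1$, the set $A$ contains $(0,-1)$ and one of $(\pm1,0),(\pm1,1)$. This is a block or one of shapes 2–4.

It follows that $A^+=\emptyset$ if $|A|\le2$, and $|A^+|\le2$ if $|A|=3$. This proves (a).

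For (b), counting the possibilities above, forks included, gives:

```
shape          1     2     3     4     5     6
              -C-   ---   --C   C--   -C-   -C-
              CC-   -CC   -C-   -C-   -C-   -C-
              -C-   CC-   CC-   CC-   C-C   CC-
|A+| at most   3     2     1     3     1     2
```

In any other set that is not a block, only forks contribute. Forks are L-trominoes of the diagonal lattice. Four cells therefore contain at most two forks, unless they form the hollow diamond $\{(\pm1,0),(0,\pm1)\}$. Its successor lies in $\{(\pm2,0),(0,\pm2)\}$, has $k=0$ at each cell, and dies. In all remaining cases $|A^+|\le3$, and (a) applies. ∎

### 3.2 Payoffs for fronts, strips and wedges

For the rest of Sect. 3 the payoffs lie in **W**. Every cooperator in the patterns below has $m\le14$, so rule (3) applies. If every cooperator has a smaller $m$ than every defector, the step is an *erosion*: exactly the defectors next to a cooperator switch.

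**Diamonds.** A block has $m=14$, and the defectors around it have $m\ge15$. The diamonds that follow have tips two cells wide, and the corresponding bounds are $m\le11$ and $m\ge12$. A block therefore grows by erosion forever.

**Strips.** Consider $h$ consecutive diagonals of defectors in a sea of cooperators.

- For $h\ge3$, defectors have $m\ge12$ and cooperators have $m\le8$. The strip erodes to width $h-2$.
- For $h=2$, the defectors and the adjacent cooperators have $m=8$, and the next cooperators have $m=4$. This *staircase* is stationary.
- For $h=1$, all three values equal 4. This *line* alternates with a strip of width 3.

**Free ends.** The last cell of the half-line $\{(i,i):i\le0\}$ has $m=2$. The half-line turns into the union of the $2\times2$ squares spanned by its consecutive cells. The last cell then has $m=6$, and it and its two defecting neighbors each touch a cooperator with $m=5$. So the half-line returns one cell shorter.

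A finite line with two such *free ends* either vanishes or shrinks to a single defector $z$, which alternates with $B(z)$.

**Trails.** A *trail* is a horizontal or vertical row of defectors. Its cells and the adjacent cooperators have $m=6$, and the next cooperators have $m=1$, so it is stationary. An end of a trail has $m=3$ and is stationary too.

**Wedges.** Between two perpendicular fronts the defectors form a wedge. We need the two forms in Fig. 1 and their mirror images:
$$V=\{y\ge|x|\}\cup\{(-1,y):y\le0\},\qquad U=\{-1-y\le x\le y\}\cup\{(-1,-1)\}.$$

```
                   V                              U
y= 2    8  [12] [17] [20] [16] [12]   [12] [16] [20] [20] [16] [12]
y= 1    4   10  [15] [15] [12]   8      8  [12] [17] [16] [12]   8
y= 0    1    8  [10] [11]   8    4      4   10  [11] [11]   8    4
y=-1    1    6  [ 8]   9    4    0      1    5  [ 5]   7    4    0
y=-2    1    6  [ 6]   7    1    0      0    2    3    3    0    0
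```
*Fig. 1. Values of $m$ for $-3\le x\le2$. Defectors are in brackets.*

By (3), each pattern moves up one cell per generation. The pointed wedge $V$ lays a trail. The flat wedge $U$ carries one extra cell and leaves nothing behind.

Each of the next three lemmas reduces to finitely many applications of (3), which were carried out by hand. The figures show consecutive generations from left to right, with `#` for a defector and `.` for a cooperator. Wedges, strips and trails continue beyond the frame.

### 3.3 Encounter of two domains

When the tip of one diamond approaches a side of another, the defectors between them form a strip of width $h$ that opens into a wedge. We call this a *bend*.

**Lemma 3.** A bend erodes until $h\le2$. If $h$ is even, it then leaves a stationary end of a staircase and emits a wedge $V$. If $h$ is odd, it leaves a free end of a line and emits a wedge $U$.

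*Proof.* For $h\ge3$, defectors have $m\ge12$ and cooperators have $m\le11$. The rest is Fig. 2. From the last frames on, the wedges and the free end move as in Sect. 3.2. For $h=2$, the end of the staircase has $m=4$ and its cooperating neighbors have $m\ge5$, so it remains. Each of those neighbors is protected by a cooperator with $m\le3$. ∎

```
h=2  #######  .######  ..#####  ...###.  ...##..
     .######  ..#####  ...###.  ...##..  ...#...
     ..#####  ...###.  ...##..  ...#...  ...#...
     ...###.  ...##..  ...#...  ...#...  ...#...
     ...##..  ...#...  ...#...  ...#...  .......
     ..##...  ..##...  ..#....  ..#....  ..#....
     .##....  .##....  .##....  .##....  .##....
     ##.....  ##.....  ##.....  ##.....  ##.....

h=1  #######  #######  .######  ..####.  ...##..
     #######  .######  ..####.  ...##..  ...#...
     .######  ..####.  ...##..  ...#...  .......
     ..####.  ...##..  ...#...  .......  .......
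     ...##..  ...#...  .......  .......  .......
     ...#...  ..#....  .......  ..#....  .......
     ..#....  .###...  ..#....  .##....  ..#....
     .#.....  ###....  .#.....  ###....  .#.....
```
*Fig. 2. The two bends, for $-4\le x\le2$ and $-3\le y\le4$.*

### 3.4 Encounter of three domains

Three fronts enclose a diagonal half-strip with a wedge at each of its two corners. We call this a *junction*. Each wedge is a $V$ or a $U$. Its trail or extra cell lies on the inner side (index $i$) or on the outer side (index $o$).

Explicitly, let the lower wedge have type $\alpha$ and the left wedge type $\beta$. Put $e=0$ for a $V$ and $e=1$ for a $U$. The defector set $J_n(\alpha,\beta)$ consists of
$$\{x+y\ge n-1,\quad x-y\le n-1+e_\alpha,\quad y-x\le n-1+e_\beta\},$$
the cells listed below for $\alpha$, and the mirror images in $x=y$ of those listed for $\beta$.

| $V_i$ | $V_o$ | $U_i$ | $U_o$ |
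|---|---|---|---|
| $(n-2,y),\ y\le0$ | $(n,y),\ y\le0$ | $(n-1,-1)$ | $(n,-1)$ |

Up to reflection there are ten pairs $(\alpha,\beta)$.

**Lemma 4.** For $n\ge3$, $J_n$ turns into $J_{n-1}+(1,1)$. Starting from $J_2$:

- two wedges $U$ leave a free end of a line;
- a $V$ and a $U$ leave stationary ends of a trail and a staircase;
- two wedges $V$ leave an *anchor*, that is, a pattern of period two in which the line does not shorten.

*Proof.* The set $J_n$ differs from the lower wedge alone only where $y-x\ge n-2$. For $n\ge6$, the cells with $y\le x$ cannot see the difference, and the other half is symmetric.

For $n=5,4,3$, the missing diagonals alter only values of interior defectors. The added cells raise $m$ near the short side when $\beta=V_i$, or when $n=3$ and $\beta=U_i$. Inserting these values into Fig. 1 changes no decision, with one exception. For $n=3$ and $\beta=V_i$, the cell $(1,1)$ remains a defector, as the left wedge requires.

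Fig. 3 gives the evolution of $J_2$ in the seven cases that involve a $U$. The last four end in the stationary pattern of Lemma 3, rotated by $180^\circ$.

For the other three cases, put
$$Q=\{(0,y):y\le0\}\cup\{(x,0):x\le0\},\qquad \Lambda_j=\{(i,i):1\le i\le j\}.$$

- $J_2(V_i,V_i)$ turns into $Q\cup\Lambda_\infty$. In every second generation, this set gains $(-1,-1)$ and the neighbors of the line.
- $J_2(V_o,V_o)$ turns into a translate of $Q\cup\{(-1,-1)\}\cup\Lambda_\infty$. In every second generation, this set loses $(0,0)$ and gains the neighbors of the line.
- $J_2(V_i,V_o)$ evolves as in Fig. 4, whose last two frames alternate. ∎

```
Ui,Ui  ...###  ....##  .....#
       ..####  ...###  ....#.
       .#####  ..###.  ...#..
       #####.  .###..  ..#...
       ..##..  ..#...  ......
       ..#...  ......  ......

Ui,Uo  ...###  ....##  .....#  ....##  .....#
       ..####  ...###  ....#.  ...###  ....#.
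       ######  .####.  ..##..  ..###.  ...#..
       .####.  ..##..  ..#...  ......  ......
       ..##..  ..#...  ......  ......  ......
       ..#...  ......  ......  ......  ......

Uo,Uo  ...###  ....##  .....#  ....##  .....#
       ..####  ...###  ....#.  ...###  ....#.
       ######  .####.  ..##..  ...##.  ......
       .####.  ..##..  ...#..  ......  ......
       ..##..  ...#..  ......  ......  ......
       ...#..  ......  ......  ......  ......

Vi,Ui  ...###  ....##  ....##  ....##
       ..####  ...##.  ...##.  ...##.
       .####.  ..##..  ..##..  ..##..
       ####..  .##...  ..#...  ..#...
       .##...  .#....  .#....  ......
       .#....  .#....  .#....  .#....

Vi,Uo  ...###  ....##  ....##  ....##  ....##
       ..####  ...##.  ...##.  ..#.#.  ...##.
       #####.  .###..  ..#...  ..##..  ..##..
       .###..  ..#...  ......  ..#...  ..#...
       .##...  .#....  ......  ......  ......
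       .#....  .#....  .#....  .#....  .#....

Vo,Ui  ...###  ....##  ....##  ....##  ....##
       ..####  ...##.  ...##.  ....#.  ....#.
       .####.  ..##..  ...#..  ...#..  ......
       ####..  .###..  ..##..  ...#..  ...#..
       ..##..  ...#..  ...#..  ...#..  ...#..
       ...#..  ...#..  ...#..  ...#..  ...#..

Vo,Uo  ...###  ....##  ....##  ....##  ....##
       ..####  ...##.  ...##.  ....#.  ....#.
       #####.  .###..  ..##..  ...#..  ......
       .###..  ..##..  ...#..  ...#..  ...#..
       ..##..  ...#..  ...#..  ...#..  ...#..
       ...#..  ...#..  ...#..  ...#..  ...#..
```
*Fig. 3. Evolution of $J_2(\alpha,\beta)$, for $-1\le x,y\le4$.*

```
......## .......# ......## .......# ......## .......# ......## .......#
######## #####.#. ####.#.# ###.#.#. ##...#.# ##...##. ##...### ##...##.
....###. ....##.. ...##... ...###.. ....#... .....#.. .....#.. .....#..
....##.. ....#... ....#... ....#... ....#... ....#... ........ ........
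....#... ....#... ....#... ....#... ....#... ....#... ....#... ....#...
....#... ....#... ....#... ....#... ....#... ....#... ....#... ....#...
```
*Fig. 4. Evolution of $J_2(V_i,V_o)$, for $-4\le x\le3$ and $-2\le y\le3$.*

One further event can occur: a free end may retreat all the way to an anchor.

**Lemma 5.** A long line with one anchor and one free end disappears. It leaves the two trails and a bounded stationary pattern.

*Proof.* The rule has range 3. The end therefore retreats undisturbed to $(2,2)$ for the first two anchors, and to $(4,4)$ for the third. In each case, two more applications of (3) remove one more cell and restore everything else.

For the second anchor, the evolution continues as in the top row of Fig. 5. For the first, $Q\cup\Lambda_1$ turns into the third frame of that row.

For the third anchor, the state is now the last frame of Fig. 4 with the line cut off at the border. It turns into the preceding frame, cut off likewise, and then follows the lower part of Fig. 5. Both final frames are stationary. ∎

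```
.....#  ....##  ....##  ......  ......  ......  ......  ......
#####.  ####.#  ######  #####.  ####..  ###...  ##....  #.....
...##.  ...##.  ...##.  ....#.  ...##.  ...#..  ..##..  ..##..
....#.  ....#.  ....#.  ....#.  ....#.  ....#.  ...#..  ...#..
....#.  ....#.  ....#.  ....#.  ....#.  ....#.  ....#.  ......
....#.  ....#.  ....#.  ....#.  ....#.  ....#.  ....#.  ....#.


........  ........  ........  ........  ........
##...##.  ##...#..  ##..##..  ##..##..  ##..##..
.....#..  .....#..  .....#..  .....#..  ........
........  ........  .....#..  ........  ........
....#...  ....#...  ....#...  ........  ........
....#...  ....#...  ....#...  ....#...  ....#...

........  ........  ....#...  ........
##.###..  ###.#...  ######..  #####...
....#...  ........  ....#...  ........
........  ........  ........  ........
........  ........  ........  ........
....#...  ....#...  ....#...  ....#...
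```
*Fig. 5. Decay of the anchors. Top row: $-4\le x,y\le1$. The two lower rows form one sequence, in the window of Fig. 4. Only the two trails continue beyond the frames.*

## 4 Final spatial distribution and global frequency

### 4.1 Derivation of the final pattern

We now start from blocks only. Their centers, the *seeds*, are corners of cells. We shift coordinates so that corners are integer points, and call $x+y \bmod 2$ the *parity* of a seed $(x,y)$.

Let $d(z)$ be the distance from $z$ to the nearest seed. Pure erosion would leave the defectors
$$F_G=\{z:d(z)\ge G+2\}.$$
The *walls* are the edges of the $\ell^1$ Voronoi diagram of the seeds. They consist of straight *pieces*, each axial (horizontal or vertical) or diagonal.

Fix a large constant $M$. A seed $s$ is *active* at $z$ if $|z-s|\le d(z)+M$. It is *aligned* with $z$ if a coordinate of $z-s$ has modulus at most $M$. The seeds are in *general position at scale $H\le L/10$* if:

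- **(G1)** $d\le H$ everywhere;
- **(G2)** two seeds that are active at the same cell differ by more than $10M$ in each of $x$, $y$, $x+y$ and $x-y$;
- **(G3)** no cell has four active seeds, or three of which one is aligned.

**Proposition 6.** Let the payoffs lie in **W** and the seeds be in general position. The set of defectors always differs from $F_G$ only within a bounded distance of the walls. After $O(H)$ generations it has period at most two. Up to $O(1)$ cells per piece, it then consists of:

(a) a trail along each axial piece between seeds of opposite parity;

(b) a staircase along each diagonal piece between seeds of opposite parity;

(c) a line along each diagonal piece between seeds of equal parity that meets, at both ends, the region of a third seed of the other parity. Its width is 1 when $G\equiv d \pmod 2$ and 3 otherwise.

*Proof.* On the ball of radius $M/2$ about a cell, only the active seeds contribute to $d$. The distance to a seed that is not aligned is affine there, with gradient $(\pm1,\pm1)$. By (G2), no two active seeds share a gradient, and at most one of them is aligned. By (G3), the sets $F_G$ therefore agree on this ball with one of the following:

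- the exterior of a diamond, for one seed;
- a strip or a wedge, for two affine distances;
- a bend, for a tip and one affine distance;
- a junction, for three affine distances.

In particular, distinct bends and junctions are more than $M/4$ apart.

Strips of even width and pointed wedges occur exactly between seeds of opposite parity. Along a diagonal piece $d$ is constant, so its strip closes everywhere at once. Along an axial piece $d$ is strictly monotone, and at a junction it increases toward the junction. Hence every axial piece runs from a bend to a junction.

We define an evolution as follows. Away from the walls use $F_G$. Near each bend use Lemma 3, and let the emitted wedge travel along its axial piece. The two wedges that arrive at a junction determine $(\alpha,\beta)$, and there we use Lemma 4. Along diagonal pieces use Sect. 3.2, and use Lemma 5 when a free end reaches an anchor. The anchor has formed by then, because the piece is long.

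At distances above 20 from their centers, the solutions in Lemmas 3–5 consist of the fronts, strips, free ends, trails and wedges of Sect. 3.2. The prescriptions therefore agree where they overlap. Each cell sees, within distance 3, a solution of the rule, so the evolution we have defined is the actual one.

Pieces have length $O(H)$, so all wedges and free ends are gone after $O(H)$ generations. A line persists exactly if both of its ends are anchors, which is condition (c). ∎

### 4.2 Random initial conditions

Link two cells if their distance is at most 20. A *cluster* is a linked component of the initial cooperators. Different clusters evolve independently for three generations. The expected number of clusters with at least $j$ cells is $O(Np^j)$.

**Proof of Theorem 1.** With probability $1-O(Np^4)$, all clusters have at most three cells. Apply Lemma 2(a). ∎

From now on $Np^5\to0$, so with high probability no cluster has five or more cells. Put $\rho=p^4$ and $\lambda=N\rho$.

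We use the Chen–Stein bound of [11]. Suppose each indicator $X_\alpha$ is independent of the family of those outside a set $I_\alpha\ni\alpha$. Then their joint law is within total variation $O(b_1+b_2)$ of the law of independent indicators with the same means, where
$$b_1=\sum_\alpha\sum_{\beta\in I_\alpha}\mathbb EX_\alpha\,\mathbb EX_\beta,\qquad b_2=\sum_\alpha\sum_{\beta\in I_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta].$$

Let $\alpha$ range over the linked sets of four cells, and let $X_\alpha$ indicate that all four cooperate. Two different overlapping sets cover at least five cells, so $b_1+b_2=O(Np^5)\to0$. We may thus treat the seeds as independent, with probability $\rho$ at each corner, and as independent of the other four-cell clusters.

A violation of (G2) or (G3) involves at most four seeds. Given the others, it confines one of them to $O(1)$ strips of width $O(M)$. For (G2) this is immediate. For (G3) we may assume (G2), and there are two cases:

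- Four active seeds that are not aligned lie in four different quadrants. Three of them fix the diagonal of the fourth.
- If one of three active seeds is aligned, the other two lie in the two quadrants on the opposite side. Their bisector fixes its row or column.

By a union bound,
$$\Pr\big(\text{(G1) holds, but (G2) or (G3) fails}\big)=O\big(\lambda(1+\rho H^2)^3/H\big). \tag{6}$$

Each end of a piece is determined, up to $O(1)$ choices, by at most three nearby seeds. On the event of general position, the expected number of pieces is therefore
$$O\big(\lambda(1+\rho H^2)^2\big). \tag{7}$$

**Proof of Theorem 3.** Take $H=L/10$, and divide the torus into $25^2$ nearly equal squares. Since $\lambda$ tends to a positive constant, the following event has probability bounded away from zero: every square contains a seed, and all four-cell clusters are blocks.

On this event (G1) holds, and all clusters other than blocks die by Lemma 2(a). The bound (6) is $O(1/L)$. By Proposition 6 and (7), the final number of defectors exceeds $N^{2/3}$ with probability $o(1)$. ∎

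### 4.3 Global frequency of defectors

**Proof of Theorem 2.** By Lemma 2, with high probability the CA evolves from $G=3$ on as if only the blocks had been present.

Take $H=3\sqrt{\rho^{-1}\log\lambda}$, which is $o(L)$. Cover the torus by $O(\lambda)$ squares of side $H/2$. Each is free of seeds with probability $O(\lambda^{-2})$, so (G1) holds with high probability. Since $\lambda p\to0$, the bound (6) is $O(\lambda p^2\log^3\lambda)=o(1)$.

Proposition 6 now gives the period and the bound on $G_0$. By (7), the exceptional cells number $o(Np^2)$ with high probability. It remains to count (a)–(c).

*Trails and staircases.* A cell has $2r(r-1)$ corners at distance less than $r$. It has $r$ corners at distance exactly $r$ in each quadrant. Hence the probability that it has nearest seeds in two prescribed quadrants is asymptotic to
$$\sum_{r\ge1}(r\rho)^2e^{-2\rho r^2}\sim Ip^2,\qquad I=\int_0^\infty t^2e^{-2t^2}\,dt=\frac{\sqrt{2\pi}}{16}. \tag{8}$$

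The cells of trails correspond, by a unit shift, to cells with nearest seeds in two adjacent quadrants. There are four such pairs of quadrants, which gives $4Ip^2$.

A cell of a staircase has its nearest seed at some distance $r$, and another seed at distance $r+1$ in the opposite quadrant. The four ordered pairs again give $4Ip^2$.

*Lines.* Cells with nearest seeds in opposite quadrants have frequency asymptotic to $2Ip^2$. Condition on such a cell. By (8), the variable $s=2\rho r^2$ has a limiting density proportional to $s^{1/2}e^{-s}$, so that
$$\mathbb E\,e^{-su}=(1+u)^{-3/2}.$$
The parity of $r$ is asymptotically fair and independent of $s$.

The relative positions of the two seeds on their sides of the empty ball are independent and uniform on $[0,1]$. Write the smaller one as $X$ and the larger one as $1-Y$.

To follow the diagonal piece, slide the ball parallel to these two sides. In one direction the piece ends in a bend after the ball has swept a new area $2r^2X$, unless the ball meets a third seed first. In the other direction the area is $2r^2Y$. The two swept regions are disjoint, and the first seed met in each has an asymptotically fair parity. So condition (c) holds with limiting probability $q/4$, where
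$$q=\mathbb E\big[(1-e^{-sX})(1-e^{-sY})\big].$$
Both $X$ and $Y$ have density $2(1-u)$ on $[0,1]$, and $X+Y$ has density $2u$. Therefore
$$q=1-2\int_0^1\frac{2(1-u)\,du}{(1+u)^{3/2}}+\int_0^1\frac{2u\,du}{(1+u)^{3/2}}=1-2(12-8\sqrt2)+(6\sqrt2-8)=22\sqrt2-31 .$$

For either parity of $G$, the mean width of a line is 2. The lines thus contribute $2Ip^2\cdot\frac q4\cdot2=qIp^2$. The total is $(8+q)Ip^2=\kappa p^2$.

*Concentration.* Fix $K$ and count only the cells with $r\le Kp^{-2}$. The contribution of a cell then depends only on the seeds within distance $5Kp^{-2}$.

Divide the torus into about $\lambda$ boxes of side about $p^{-2}$. The count in a box is at most $O(p^{-2})$ times the squared number of nearby seeds, so its second moment is $O_K(p^{-4})$. Each box is independent of all but $O_K(1)$ others. The total variance is thus $O_K(\lambda p^{-4})$, while the squared mean is of order $\lambda^2p^{-4}$. Chebyshev's inequality applies because $\lambda\to\infty$.

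The omitted cells have mean frequency $O\big(p^2\int_K^\infty t^2e^{-t^2}dt\big)$. Markov's inequality and $K\to\infty$ complete the proof. ∎

### 4.4 Dynamics on the infinite lattice

**Proof of Corollary 4.** The state of a cell in generation $G$ depends only on the initial states within distance $3G$. We may therefore work on the torus with $L=\lceil p^{-5/2+\varepsilon/2}\rceil$, which satisfies the hypotheses of Theorem 2.

By Proposition 6 and (7), for $G\ge3$ the defectors differ from $F_G$ on a vanishing fraction of the cells, uniformly in $G$. For independent seeds, a cell lies in $F_G$ with probability
$$(1-\rho)^{2(G+1)(G+2)}=\exp(-2p^4G^2)+o(1).$$
Translation invariance gives the claim. For $G<3$, both sides of the claim are $o(1)$. ∎

## 5 Conclusion

The recovery from frequency $0.5$ to $0.95$ observed in [2] can be pushed much further by a suitable choice of payoffs. In region **W\***, an initial frequency just above $N^{-1/4}$ leads to a final frequency $1-N^{-1/2+o(1)}$. No PD payoff matrix allows a smaller order for the initial frequency. Throughout $N^{-1/4}\ll p\ll N^{-1/5}$, halving the initial frequency of cooperators asymptotically divides the final number of defectors by four. Fewer seeds mean fewer walls, and defectors survive only along walls.

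Two restrictions remain. First, the exact law is proved only in the narrow region **W\***. Condition (2) is what removes the hollow diamond in Lemma 2. In the public goods games of **W**, that cluster instead splits into four gliders, whose collisions we have not resolved. The payoffs $\{3;0;3.5;0.5\}$ simulated in [2] lie outside **W**. Second, the takeover is shown to be permanent only for $Np^5\to0$. On larger lattices, clusters of five or more cooperators appear, and we do not know whether they can eventually break up the cooperating domains.

## References

1. M. A. Nowak and R. M. May, Evolutionary games and spatial chaos, *Nature* **359** (1992) 826–829.
2. F. Schweitzer, L. Behera and H. Mühlenbein, Evolution of cooperation in a spatial prisoner's dilemma, *Adv. Complex Syst.* **5** (2002) 269–299; arXiv:cond-mat/0211605.
3. A. Szolnoki, M. Perc and G. Szabó, Topology-independent impact of noise on cooperation in spatial public goods games, *Phys. Rev. E* **80** (2009) 056109.
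4. K. Shigaki, Z. Wang, J. Tanimoto and E. Fukuda, Effect of initial fraction of cooperators on cooperative behavior in evolutionary prisoner's dilemma game, *PLoS ONE* **8** (2013) e76942.
5. C. Hauert, Fundamental clusters in spatial 2×2 games, *Proc. R. Soc. Lond. B* **268** (2001) 761–769.
6. I. Eshel, L. Samuelson and A. Shaked, Altruists, egoists, and hooligans in a local interaction model, *Amer. Econ. Rev.* **88** (1998) 157–179.
7. C. Cooper, M. Dyer and V. Mohanaraj, On the imitation strategy for games on graphs, arXiv:1102.3879.
8. C. Duffy and J. Janssen, The spread of cooperative strategies on grids with random asynchronous updating, arXiv:1610.06237.
9. J. Gravner and D. Griffeath, Multitype threshold growth: convergence to Poisson–Voronoi tessellations, *Ann. Appl. Probab.* **7** (1997) 615–647.
10. J. Gravner, Growth phenomena in cellular automata, in *New Constructions in Cellular Automata*, Oxford University Press, 2003.
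11. R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.* **17** (1989) 9–25.
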